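# Model-level equivalence under row and column constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canonical and microcanonical models are called equivalent at the model level when the relative entropy between their Normalized Maximum Likelihood (NML) distributions is sub-extensive. Here we study this quantity for binary $n\times m$ matrices with all row and column sums constrained, on an arbitrary pattern of allowed entries. We generate uniformly distributed margins exactly from a random walk indexed by a uniform spanning forest, and prove that: (i) for every pattern, one functional of this walk gives the model-level relative entropy within three nats per constraint, and this functional is sub-extensive exactly when the ensembles are equivalent on average over the margins; (ii) for full matrices with $n\ge m$, the model-level relative entropy is $\frac38(n+m)\ln m+O(n)$; (iii) for tall balanced patterns with $d$ entries per row and $m\to\infty$, the models are equivalent if and only if $d=o(m^{1/4})$; (iv) for patterns of bounded degree, they are equivalent if and only if the pattern is locally tree-like. For balanced and for bounded-degree patterns, model-level equivalence coincides with ensemble equivalence on average. It does not imply ensemble equivalence at every value of the margins.

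## I. Introduction

Maximum-entropy null models come in two forms. The canonical form fixes the expected values of some statistics, and the microcanonical form fixes their exact values. The two ensembles are equivalent when their relative entropy is small compared with the system size [1]. Equivalence can fail in networks with a constraint on every node [2–4]. For binary matrices with given row and column sums, the relative entropy is controlled by estimates of the number of such matrices [5, 6]. All these results concern one value of the constraints at a time.

Giuffrida, Squartini, Grünwald and Garlaschelli [7] asked what remains of non-equivalence when entire models are compared by description length. They solved two cases: one global constraint, and one constraint per row. In both, the leading logarithmic terms of the likelihood difference and the complexity difference cancel. They then defined equivalence at the model level through the two NML distributions, observed that ensemble equivalence implies it, and left the converse open.

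Their examples split into independent blocks with one constraint each. The bipartite configuration model, which constrains both rows and columns, has no such decomposition. Moreover, the model-level definition averages over all margins, including nearly extreme ones to which the usual asymptotic formulas do not apply. For tournaments, random score sequences are known to be nearly extreme [8].

Here we treat two-sided constraints by representing this average exactly. For full matrices the cancellation found in [7] fails. For sufficiently sparse balanced patterns, and for locally tree-like patterns of bounded degree, the two models are equivalent although every node is constrained. We settle the converse question for balanced and for bounded-degree patterns. One range remains open for arbitrary patterns and is specified in Section IV C.

Several ingredients are known. Margins are equinumerous with forests [9, 10], and the bijection we use is of the geometric type studied in [11, 12]. Logistic random weights were used for counting in [13]. Our representation combines these two ideas. The lower bound on acyclic orientations in Appendix A comes from [14, 15]. Bencs and Csikvári [16] showed that forests and acyclic orientations have the same growth rate on regular graphs of large girth. In our language, this compares the two complexities but not the likelihoods.

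Section II fixes the notation, and Section III gives the results for arbitrary patterns. Section IV applies them, and Section V draws a Bayesian consequence. The proofs are in the appendices.

## II. Description lengths under two-sided constraints

A *pattern* is a simple bipartite graph $H$. Its $N=n+m$ vertices are the rows and columns, its edges are the allowed entries, and $d_v$ is the degree of $v$. We encode a binary matrix as an orientation $x$ of $H$, directing an edge from its row to its column when the entry is 1.

The out-degree vector $c(x)$ is equivalent to the row and column sums, and we call it the *margins*. Let $\mathcal C$ be the set of its values and $\Omega(c)$ the number of orientations with margins $c$. We write $S[\cdot]$ for entropy and $S(\cdot\|\cdot)$ for relative entropy.

The microcanonical ensemble is uniform on the orientations with given margins. The canonical ensemble $P_\theta(x)\propto e^{\theta\cdot c(x)}$ directs the edges independently, with
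$$P_\theta(u\to v)=s(\theta_u-\theta_v),\qquad s(t)=\frac1{1+e^{-t}}.$$
We include all limits of these distributions in the canonical model, so that the likelihood always has a maximizer $\hat P_c$. Writing $P[c]$ for the probability of the margins $c$, the relative entropy between the two ensembles is
$$D(c)=-\ln\hat P_c[c].$$
Its uniform average over $\mathcal C$ is denoted by $\bar D$.

Both NML distributions are uniform given the margins. The microcanonical one is uniform on $\mathcal C$, and the canonical one gives $c$ a weight proportional to $e^{-D(c)}$. As in [7], the differences in complexity and description length, canonical minus microcanonical, are therefore
$$\Delta\mathrm{COMP}=\ln\Big(\frac1{|\mathcal C|}\sum_c e^{-D(c)}\Big),\qquad \Delta\mathrm{DL}(c)=D(c)+\Delta\mathrm{COMP}.$$
The model-level relative entropy is
$$D^{\rm NML}=S(P^{\rm NML}_{\rm mic}\|P^{\rm NML}_{\rm can})=\bar D+\Delta\mathrm{COMP}.\tag{1}$$
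Appendix A shows that
$$-\min\{N,\ m\ln(n+1)\}\le\Delta\mathrm{COMP}\le0.\tag{2}$$

Along a sequence of patterns, the *models are equivalent* if $D^{\rm NML}=o(N)$. The *ensembles are equivalent on average* if $\bar D=o(N)$. The second property implies the first.

## III. Comparing the two models on an arbitrary pattern

### A. Generating uniform margins

Number the vertices. Let $F$ be a uniform spanning forest of $H$, meaning a uniformly chosen acyclic set of edges. Root each tree at its smallest vertex, and let $\rho(v)$ be the root of the tree containing $v$. A *chord* is an edge outside $F$ whose endpoints lie in the same tree.

Independently of $F$, give the edges independent lengths $\xi_{uv}=-\xi_{vu}$ with the logistic density $w=s(1-s)$. Let $\theta_v$ be the length of the path in $F$ from $\rho(v)$ to $v$. Define an orientation $X$ as follows:

- Edges of $F$ point away from the root.
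- Edges between different trees point towards the tree with the smaller root.
- A chord is directed $u\to v$ when $\theta_u+\xi_{uv}>\theta_v$.

Finally, let $P^{F,\theta}=\lim_{t\to\infty}P_{\theta+t\rho}$.

**Theorem 1.** *For every pattern, $c(X)$ is uniform on $\mathcal C$ and independent of $\xi$. Almost surely, $X$ is the unique orientation of largest total length with these margins. Given $(F,\theta)$, the edges outside $F$ are distributed as in the canonical ensemble $P^{F,\theta}$.*

Thus uniform margins come with explicit Lagrange multipliers, which form a random walk along the forest.

### B. The model-level relative entropy

The variance of $c_v(X)$ given $(F,\theta)$ is
$$\sigma_v^2=\sum_{u:\ uv\text{ is a chord}}w(\theta_u-\theta_v).$$
Define
$$\Phi=\sum_v\mathbb E\ln(1+\sigma_v^2).$$
This quantity involves neither matrix enumeration nor likelihood maximization.

**Theorem 2.** *For every pattern,*
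$$\Big|D^{\rm NML}-\frac\Phi2\Big|\le3N.\tag{3}$$
*Along any sequence of patterns, $\bar D=o(N)$ if and only if $\Phi=o(N)$. In particular, $\Phi=o(N)$ implies that the models are equivalent.*

The second statement does not follow from (3), whose error is itself extensive. Theorems 1 and 2 are proved in Appendix B.

## IV. Applications

### A. Enforcing the margins of full and balanced matrices

Fix $\kappa\ge1$. A pattern is *balanced* if every row has $d\ge2$ allowed entries and any two columns share between $\mu$ and $\kappa\mu$ rows, where $\mu\ge2m$. For example, let each row choose $d$ columns independently at random. By Chernoff's bound, the pattern is balanced with $\kappa=4$ and probability tending to one if $nd(d-1)\ge4m^3$ and $m\to\infty$.

We also count every full pattern with $n\ge m\ge2$ as balanced, with $d=m$ and $\mu=n$.

**Theorem 3.** *For balanced patterns,*
$$D^{\rm NML}=\frac N2\ln\Big(1+\frac d{m^{1/4}}\Big)+O(N),\tag{4}$$
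*where the implied constant depends only on $\kappa$. In particular, for full matrices with $n\ge m$,*
$$D^{\rm NML}=\frac38(n+m)\ln m+O(n).\tag{5}$$
*Along a sequence of balanced patterns with $\kappa$ fixed and $m\to\infty$,*
$$D^{\rm NML}=o(N)\iff\bar D=o(N)\iff d=o(m^{1/4}).$$

The proof is in Appendix C. The exponent arises because distances in $F$ are of order $\sqrt m$, so the multipliers spread over a range of order $m^{1/4}$. Only about $d/m^{1/4}$ entries per row then fluctuate.

With row constraints alone, the formulas of [7] give $D^{\rm NML}=\Theta(n)$ for every row length $d\ge2$. Adding the column constraints makes the gap super-extensive when $d\gg m^{1/4}$ and sub-extensive when $d\ll m^{1/4}$. This happens even when they are a vanishing fraction of all constraints.

The cancellation also fails for individual matrices. Take a full matrix with $n\ge m$ whose fitted probabilities are bounded away from 0 and 1. Then (2) and (A4) below give $\Delta\mathrm{DL}\ge\frac N2\ln m-O(N)$, so the microcanonical description is shorter once $m$ is large.

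### B. Enforcing margins on patterns of bounded degree

A sequence of patterns is *locally tree-like* if, for each fixed $\ell$, the number of cycles of length $\ell$ is $o(N)$.

**Theorem 4.** *Along a sequence of patterns with uniformly bounded degrees,*
$$D^{\rm NML}=o(N)\iff\bar D=o(N)\iff\text{the sequence is locally tree-like}.$$

The proof is in Appendix D. The models are thus non-equivalent on square grids and equivalent on 3-regular patterns of growing girth.

In the latter example, let all row and column sums equal 1. Every fitted probability is then $1/3$, and (A4) gives $D(c)\ge\frac N4\ln\frac53$. Model-level equivalence therefore does not imply ensemble equivalence at every value of the margins.

### C. Future research: the remaining range

For arbitrary patterns, Theorem 2 gives equivalent models when $\Phi/N\to0$ and non-equivalent models when $\limsup\Phi/N>6$. In between, the ensembles are not equivalent on average. We have proved that the models are then also non-equivalent only for the classes in Theorems 3 and 4.

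## V. NML-based versus Bayesian descriptions

For one-sided constraints, [7] gives a prior under which the canonical Bayesian distribution equals the microcanonical NML distribution. Theorem 1 gives an approximate counterpart for every pattern. Take the law of $P^{F,\theta}$ as a prior on the closed canonical model. Then
$$S(P^{\rm NML}_{\rm mic}\|P^{\rm Bayes}_{\rm can})\le\mathbb E|F|<N.\tag{6}$$

Indeed, both distributions are uniform given the margins, so it suffices to compare their margins. Given $(F,\theta)$, the law of $X$ is $P^{F,\theta}$ conditioned on the directions of the forest edges. Each such edge costs $\mathbb E[-\ln s(-\xi)]=1$ on average, and data processing gives (6).

This Bayesian code therefore loses at most one nat per constraint on average, whereas on full matrices the canonical NML code loses the super-extensive amount (5).

## VI. Conclusion

Under row and column constraints, the number of constraints does not decide whether the two models are equivalent. With one constraint per node, the model-level relative entropy can be sub-extensive, extensive or super-extensive. It is determined up to $O(N)$ by a random walk on the uniform spanning forest of the pattern. For balanced and for bounded-degree patterns, this walk yields exact criteria and shows that model-level equivalence is the same as ensemble equivalence on average.

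## Appendix A: Basic estimates

### 1. Complexities

Clearly $|\mathcal C|\le\prod_v(d_v+1)$. The point mass on an acyclic orientation belongs to the canonical model. Such an orientation is therefore alone with its margins and has $D=0$. Hence $\sum_ce^{-D(c)}\ge a(H)$, the number of acyclic orientations.

Insert the vertices one at a time into a linear order. A vertex with $k_v$ neighbours already placed has $k_v+1$ positions giving distinct orientations, so $a(H)\ge\prod_v(k_v+1)$. For a random insertion order, $k_v$ is uniform on $\{0,\dots,d_v\}$. Averaging logarithms gives
$$\ln a(H)\ge\sum_v\frac{\ln((d_v+1)!)}{d_v+1}\ge\sum_v\ln(d_v+1)-N.\tag{A1}$$
Inserting the columns first gives $a(H)\ge\prod_{\rm rows}(d_v+1)$. These two bounds prove (2).

### 2. Relative entropies

The canonical model is invariant under exponential tilting. Stationarity at the maximum therefore shows that $\hat P_c$ has mean margins $c$.

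Let $P$ be canonical with $P(x)>0$, and let $R$ be any distribution with mean margins $c=c(x)$. Then
$$-\ln P(x)=S[R]+S(R\|P),\qquad-\ln P[c]=D(c)+S(\hat P_c\|P).\tag{A2}$$
The first identity holds for $P_\theta$ because $\ln P_\theta$ is affine in the margins, and it passes to limits. The second follows by taking $R=\hat P_c$.

For a product distribution $P$ with edge probabilities $p_e$, put
$$\sigma_v^2(P)=\sum_{e\ni v}p_e(1-p_e),\qquad\Lambda(P)=\sum_v\ln(1+\sigma_v^2(P)).$$
The relative entropy between Bernoulli laws with parameters $p$ and $q$ is at least
$$(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2\ge\big(\sqrt{p(1-p)}-\sqrt{q(1-q)}\big)^2.$$
By the triangle inequality, any two product distributions satisfy
$$\sum_v(\sigma_v(R)-\sigma_v(P))^2\le2S(R\|P).\tag{A3}$$

### 3. Probability of given margins

For every product distribution $P$ and every $c$,
$$-\ln P[c]\ge\max\Big\{\frac{\Lambda(P)}4,\ \frac{\Lambda(P)-N}2\Big\}.\tag{A4}$$

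To prove this, consider a sum of independent Bernoulli variables with total variance $y$. By Fourier inversion, it takes any given value with probability at most
$$\int_{-\pi}^{\pi}e^{-y(1-\cos t)}\frac{dt}{2\pi}\le\int_{-\pi}^{\pi}\frac1{1+y(1-\cos t)}\frac{dt}{2\pi}=(1+2y)^{-1/2}.$$
Order the vertices, and let $Y_v$ be the total variance of the edges from $v$ to later vertices. Revealing these edges vertex by vertex gives $-\ln P[c]\ge\frac12\sum_v\ln(1+2Y_v)$.

Now order the vertices by independent uniform times in $[0,1]$, and write $y=\sigma_v^2(P)$. Since $0\le Y_v\le y$ and $\mathbb EY_v=y/2$, concavity gives $\mathbb E\ln(1+2Y_v)\ge\frac12\ln(1+y)$. This is the first bound.

Given the time of $v$, each edge enters $Y_v$ independently with probability $t$, where $t$ is uniform on $[0,1]$. Each edge has variance at most $1/4$. Expanding the numerator edge by edge gives, conditionally on $t$,
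$$1-\mathbb E\frac1{1+2Y_v}=\mathbb E\frac{2Y_v}{1+2Y_v}\ge ty\,\mathbb E\frac1{1+2Y_v}.$$
By Jensen's inequality, the conditional mean of $\ln(1+2Y_v)$ is at least $\ln(1+ty)\ge\ln(1+y)+\ln t$. Integrating over $t$ gives the second bound.

## Appendix B: Proofs for arbitrary patterns

### 1. Proof of Theorem 1

Fix $\xi$ such that no cycle has length zero, which holds almost surely. Every directed cycle of $X$ lies within the vertex set of one tree and contains a chord. Within a tree, the quantity $\theta_u+\xi_{uv}-\theta_v$ vanishes on forest edges and is positive on chords directed $u\to v$. Hence every directed cycle has positive length.

Any other orientation with the same margins arises from $X$ by reversing edge-disjoint directed cycles. So $X$ is the unique longest one, and $c(X)$ determines $X$.

In turn, $X$ determines $F$. The vertices reachable from the smallest vertex are those of the first tree. Removing them and repeating recovers the vertex sets of all trees. Within each, $\theta_v$ is the least length of a directed path from the root to $v$. The forest edges are those with $\theta_u+\xi_{uv}=\theta_v$.

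Thus $F\mapsto c(X)$ is injective. The number of out-degree vectors of a graph equals its number of spanning forests [9, 10], so the map is a bijection onto $\mathcal C$. Hence $c(X)$ is uniform given $\xi$.

Finally, given $(F,\theta)$ the chords are independent, and $\Pr(\xi_{uv}>\theta_v-\theta_u)=s(\theta_u-\theta_v)$. ∎

### 2. Proof of (3)

Write $c=c(X)$, $P=P^{F,\theta}$ and $K=S(\hat P_c\|P)$. Let $P^\circ$ be the law of $X$ given $(F,\theta)$. It is $P$ conditioned on the forest directions $X_F$, so
$$P[c]\ge P(X_F)\,P^\circ[c].\tag{B1}$$
We have $\mathbb E[-\ln P(X_F)]=\mathbb E|F|\le N$. The mean of $-\ln P^\circ[c]$ is the entropy of $c$ given $(F,\theta)$. An integer variable of variance $y$ has entropy at most $\frac12\ln(2\pi e(y+\frac1{12}))$. Subadditivity and (A2) therefore give
$$\bar D+\mathbb EK\le\frac\Phi2+\frac52N.\tag{B2}$$

Put $\hat\sigma_v=\sigma_v(\hat P_c)$ and $\delta_v=|\sigma_v(P)-\hat\sigma_v|$. By (A3), $\sum_v\delta_v^2\le2K$. Since $\sigma_v\le\sigma_v(P)$ and $t\mapsto\ln(1+t^2)$ is 1-Lipschitz,
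$$\ln(1+\sigma_v^2)\le\ln(1+\hat\sigma_v^2)+\delta_v.\tag{B3}$$
Summing over $v$ and applying (A4) to $\hat P_c$ yields
$$\frac\Phi2\le\bar D+\frac N2+\sqrt{N\,\mathbb EK/2}.$$
Together with (B2), this gives $\mathbb EK\le3N+\sqrt{N\,\mathbb EK/2}$, and hence
$$\mathbb EK\le\tfrac92N.\tag{B4}$$
Therefore $\Phi/2-2N\le\bar D\le\Phi/2+\frac52N$. Now (1) and (2) prove (3). ∎

### 3. Proof that $\bar D=o(N)$ implies $\Phi=o(N)$

Give each edge a reference direction, so that $X_e\in\{0,1\}$ and $X$ maximizes $\sum_e\xi_ex_e$ given its margins. Let $q_e=\Pr(X_e=1\mid c)$. The product distribution $R_c$ with these probabilities has mean margins $c$.

We use Theorem 3.1 of [13]: for every nonempty $A\subseteq\{0,1\}^E$ and independent logistic variables $\xi_e$,
$$\ln|A|\le\mathbb E\max_{x\in A}\sum_e\xi_ex_e.$$
Also $\mathbb E[\xi_eX_e\mid c]\le\int_{1-q_e}^1\ln\frac t{1-t}\,dt$, which is the binary entropy of $q_e$. Since $\xi$ is independent of $c$, it follows that $\ln\Omega(c)\le S[R_c]$. By (A2), $S(R_c\|\hat P_c)\le D(c)$.

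Put $\tau_v=\sigma_v(R_c)$. Then (A3) and (A4) give
$$\sum_v\min(1,\tau_v^2)\le2\sum_v\min(1,\hat\sigma_v^2)+4D(c)\le16D(c).\tag{B5}$$

To compare $\sigma_v$ with $\tau_v$, let $I_v$ be the indicator of $\{\tau_v\le1\}$, which is a function of $c$. Let $Z_e=\operatorname{sgn}(\xi_e)(2X_e-1)$. Given $c$, the sign of $\xi_e$ has mean zero, so $\mathbb E[Z_e\mid c]\le2\min(q_e,1-q_e)$. Hence
$$\mathbb E\Big[I_v\sum_{e\ni v}Z_e\Big]\le4\,\mathbb E\min(1,\tau_v^2).\tag{B6}$$
We bound the left side from below according to the type of edge.

*Edges between trees.* These contribute zero, because $X$ does not depend on their lengths.

*Chords.* Condition on $F$ and on all lengths except that of the chord $e$. Let $p$ be the conditional probability of $X_e=1$. The margins depend on $\xi_e$ only through $X_e$, and $\mathbb E[Z_e;X_e=i]=\min(p,1-p)$ for $i=0,1$. The conditional mean of $I_vZ_e$ is therefore at least $p(1-p)$ times that of $I_v$. In total, chords contribute at least $\mathbb E[I_v\sigma_v^2]$.

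*Forest edges.* Given $F$, their variables $Z_e$ are independent symmetric signs. We may thus replace $I_v$ by $I_v-1$. By Cauchy–Schwarz, they contribute at least $-\sqrt{\Pr(\tau_v>1)\,\mathbb E\deg_F(v)}$.

Summing (B6) over $v$ and using (B5), we obtain
$$\sum_v\mathbb E\min(1,\sigma_v^2)\le80\bar D+\sqrt{32N\bar D}=o(N).$$
Call $v$ *heavy* if $\sigma_v>1$. The other vertices contribute $o(N)$ to $\Phi$, and the expected number of heavy vertices is $o(N)$. By (B3), (A4), (B4) and Cauchy–Schwarz, the heavy vertices contribute at most $4\bar D+\sqrt{9N\cdot o(N)}=o(N)$. ∎

### 4. Few vertices have many descendants

The converse needs a finite relative of the one-end property of uniform spanning forests [17]. Let $z(v)$ be the number of descendants of $v$, including $v$, and let $\Sigma_L=\{v:z(v)\ge L\}$.

**Lemma.** *If $\Phi=o(N)$, then $\lim_{L\to\infty}\limsup\mathbb E|\Sigma_L|/N=0$.*

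*Proof.* Fix integers $b,J\ge2$.

*Thin vertices are rare.* A *branch* is one of the two parts into which a tree falls when an edge is deleted. Given $\ell$, call a branch *medium* if its size lies in $[\ell,4b\ell]$. A forest has fewer than $2N$ branches, and these intervals are disjoint for $\ell=(5b)^j$, $1\le j\le J$. Choose such an $\ell$ for which the expected number of medium branches is at most $2N/J$.

Call a branch *thin* if it has at most $4b\ell$ vertices and contains at least $\ell$ medium branches. Call a vertex thin if it lies in a thin branch. Two branches of a tree are nested, are disjoint, or cover the tree. So either the maximal thin branches of a tree are disjoint, or two of them cover it. In both cases the number of thin vertices is at most $8b$ times the number of medium branches. Hence
$$\mathbb E\,\#\{\text{thin vertices}\}\le16bN/J.\tag{B7}$$

*Most vertices of $\Sigma_L$ are regular.* The set $\Sigma_L$ contains all ancestors of its members. At most $N/L$ members have no child in it, since their subtrees are disjoint. In the forest induced on $\Sigma_L$, the vertices of degree other than two therefore have total number and total degree $O(N/L)$. So all but $O(\ell N/L)$ members $u$ are the midpoint $u_0$ of a path $u_{-2\ell},\dots,u_{2\ell}$ of vertices of degree two in that forest.

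Let $B_i$ be the component of $u_i$ after the edges within $\Sigma_L$ are deleted from $F$. The *tube* of $u$ is the union of the sets $B_i$ with $|i|\le2\ell$. Put $\beta(v)=\sum_{y:\,yv\in H}1/d_y$, so that $\sum_v\beta(v)\le N$. Discard $u$ in the following cases:

- Its tube has more than $4b\ell$ vertices. Each vertex lies in at most $4\ell+1$ tubes, so this discards at most $2N/b$ vertices.
- It has $\deg_F(u)>b$. This discards at most $2N/b$.
- It has $\beta(u_1)>b$ or $\beta(u_{-1})>b$. This discards at most $2N/b$.
- A chord joins $u$ to its tube.

In the last case, the chord spans a forest distance of at most $4b\ell$. Then $\mathbb E[\ln(1+\sigma_u^2)\mid F]$ is at least a positive constant depending on $b$ and $J$. So this case discards $o(N)$ vertices on average. Call the remaining vertices *regular*.

*Switching.* Let $u$ be regular. Each non-forest edge at $u$ ends in another tree or beyond one end of the tube. We can therefore choose $v\in\{u_1,u_{-1}\}$, say $v=u_1$, so that at least half of these edges leave the component of $u$ in $F-uv$. Delete $uv$ and add one of these edges, or none. This produces at least
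$$1+\frac{d_u-\deg_F(u)}2\ge\frac{d_u}{2b}$$
forests $F'$. In each of them, $B_1\cup\dots\cup B_j$ is a medium branch for $\ell\le j\le2\ell$. So $v$ is thin in $F'$.

Given $(F',u,v)$, we recover $F$ by naming the added edge at $u$, if any. There are at most $b+1$ choices. All forests are equally likely and $\beta(v)\le b$, so double counting and (B7) give
$$\mathbb E\,\#\{\text{regular vertices}\}\le2b(b+1)\,\mathbb E\sum_{v\text{ thin},\ \beta(v)\le b}\beta(v)\le\frac{64b^4N}J.$$

Altogether,
$$\limsup\frac{\mathbb E|\Sigma_L|}N\le O\Big(\frac{(5b)^J}L\Big)+\frac6b+\frac{64b^4}J.$$
Let $L\to\infty$, then $J\to\infty$, then $b\to\infty$. ∎

### 5. Proof that $\Phi=o(N)$ implies $\bar D=o(N)$

We shift the multipliers to make the forest directions nearly certain. Fix $L$ and $M$. Let $A$ consist of $\Sigma_L$, the heavy vertices and their ancestors. Each heavy vertex adds at most $L$ vertices to $\Sigma_L$, so $\mathbb E|A|\le\mathbb E|\Sigma_L|+o(N)$.

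Set $g_v=0$ on $A$ and $g_v=-M(L-z(v))$ elsewhere. For a forest edge $u\to v$, the difference $g_u-g_v$ is zero if $v\in A$ and at least $M$ otherwise.

Let $Q=P^{F,\theta+g}$, and let $Q^\circ$ be $Q$ conditioned on $X_F$. Since $D(c)\le-\ln Q[c]$, inequality (B1) for $Q$, data processing and subadditivity give
$$\bar D\le\mathbb E[-\ln Q(X_F)]+\mathbb E\,S(P^\circ\|Q^\circ)+\sum_vS[c_v\mid F,\theta].$$

The first term is at most $N\,\mathbb E\ln(1+e^{\xi-M})+M\,\mathbb E|A|$.

For the second term, shifting log-odds $t$ by $\Delta$ costs relative entropy at most $\frac12\Delta^2e^{|\Delta|}w(t)$. Here $|\Delta|\le ML$, and every shifted chord has an endpoint that is not heavy. The second term is therefore $O_{M,L}(\Phi)=o(N)$.

For the third term, the entropy of an integer variable tends to zero with its variance $y$. Together with the bound used in (B2), this shows that the entropy is at most $\epsilon+C_\epsilon\ln(1+y)$ for every $\epsilon>0$. So the third term is $o(N)$.

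Letting $L\to\infty$ and using the Lemma gives $\limsup\bar D/N\le\mathbb E\ln(1+e^{\xi-M})$. Letting $M\to\infty$ completes the proof of Theorem 2. ∎

## Appendix C: Balanced patterns

Here $C$ denotes constants depending only on $\kappa$, and $\asymp$ denotes equality up to such factors. Note that $d\le m\le\mu\le n$. For bounded $m$ we have $\Phi=O(N)$, which gives (4), so we take $m$ large. Put $\lambda=d/m^{1/4}$.

### 1. The largest tree

Call a row *free* if its degree in $F$ is at most one. Fewer than $m$ rows are not free, and we call the set of forest edges at those rows the *core*. Given the core, each free row independently takes one of $d+1$ equally likely states: isolated, or attached to one of its columns.

Let $\mathcal E$ be the event that any two columns share at least $\mu/4$ free rows. It is certain if $\mu\ge2m$.

Otherwise the pattern is full and $m\le n<2m$. Encode a forest by the map sending each vertex to its parent, or to nothing. There are $(m+1)^n(n+1)^m$ maps sending each vertex to a neighbour or to nothing. This is at most $e^3nm$ times the number $m^{n-1}n^{m-1}$ of spanning trees. In a uniform map, the expected number of rows chosen by no column is at least $n/e$. By the bounded differences inequality, this number is below $n/4$ with probability at most $e^{-m/C}$. Childless rows are free, so in all cases $\Pr(\mathcal E^c)\le Ce^{-m/C}$.

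Let $W$ be the vertex set of the tree with the most columns, breaking ties by the smallest column. Let $k$ be the number of columns outside $W$. At least $mk$ ordered pairs of columns lie in different trees.

On $\mathcal E$, each such pair can be joined through at least $\mu/4$ free rows, after removing the old edge of the row, if any. To reverse this operation we name the row, the order of the pair and the old state of the row. There are at most $2m(d+1)$ choices. Hence
$$\mathbb E[k;\mathcal E]\le8(d+1)/\mu.$$
It follows that $\mathbb Ek\le C$ and $\Pr(k>d/4)\le C/m$.

Given the core, a free row lies outside $W$ with probability at most $(k+1)/(d+1)$. At most $k$ other rows lie outside $W$. Therefore
$$\mathbb E(N-|W|)\le CN/d.\tag{C1}$$
Call $W$ *good* if $k\le d/4$ and any two columns share at least $\mu/10$ rows of $W$. When $k\le d/4$, each free row lies in $W$ with conditional probability at least $1/2$. Chernoff's bound then gives
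$$\Pr(W\text{ is not good})\le C/m.\tag{C2}$$

### 2. Distances in that tree

Condition on the partition of the vertices into trees, with $W$ good. The tree on $W$ is a uniform spanning tree of the induced graph $G=H[W]$. We claim that the tree distance from any vertex $u$ of $G$ to any column $v$ of $G$ satisfies
$$\Pr(\operatorname{dist}(u,v)=\ell)\le\frac{C\ell}m\quad(\ell\ge2),\qquad\mathbb E\operatorname{dist}(u,v)\le C\sqrt m.\tag{C3}$$

In $G$, rows have degree between $3d/4$ and $d$. Counting shared rows shows that columns have degree $\asymp m\mu/d$. From a column, simple random walk therefore steps to a given row with probability at most $C/m$. It reaches a given other column through a given shared row with probability $\asymp1/(m\mu)$.

The tree path from $u$ to $v$ is distributed as the loop erasure of the walk from $u$ stopped at $v$ [18]. Condition on an initial segment $\gamma$ that ends at a column $y\ne v$ and contains $j\le m/20$ columns. By the product formula for loop-erased walk [19, Ch. 9], the probability that the next column is $v$ equals
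$$\frac1\alpha\sum_r\frac{g(r)}{\deg_G(y)\deg_G(r)}.\tag{C4}$$
The sum runs over the rows outside $\gamma$ shared by $y$ and $v$. Here $\alpha$ is the probability that the walk from $y$ reaches $v$ before returning to $\gamma$. The factor $g(r)$ is the expected number of visits to $r$, starting at $r$, before hitting $\gamma\cup\{v\}$.

Any two columns share at least $\mu/20$ rows outside $\gamma$. From a column outside $\gamma\cup\{v\}$, two steps thus reach $v$ while avoiding $\gamma$ with probability $\asymp1/m$. They meet $\gamma$ with probability $\asymp j/m$. So from such a column, the walk reaches $v$ before $\gamma$ with probability $\asymp1/j$.

From $y$, two steps lead to such a column while avoiding $\gamma$ with probability at least $1/C$. They lead directly to $v$ with probability at most $C/m$. Hence $\alpha\asymp1/j$.

Similarly, two steps from a column other than $v$ pass through $r$ with probability at most $C/m$. They reach $v$ without passing through $r$ with probability at least $1/(Cm)$. Hence $1\le g(r)\le C$.

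The probability (C4) is therefore $\asymp j/m$. The upper bound gives the first part of (C3), which is trivial for $\ell>m/10$. The lower bound gives $\Pr(\operatorname{dist}(u,v)>2j+1)\le e^{-j^2/(Cm)}$ for $j\le m/20$. Since distances are at most $2m$, the second part follows.

### 3. Upper bound on $\Phi$

For a chord whose endpoints are at forest distance $\ell$, the conditional mean of $w(\theta_u-\theta_v)$ is the density at zero of a sum of $\ell+1$ logistic variables. By the local limit theorem,
$$\mathbb E[w(\theta_u-\theta_v)\mid F]\le C\ell^{-1/2}.\tag{C5}$$
Split at $\ell=\sqrt m$ and use (C3). Each edge within a good $W$ then contributes at most $Cm^{-1/4}$ on average to $\sum_{\rm chords}w$.

Column degrees in $H$ are at most $\kappa nd/m$. Chords outside $W$, and the event that $W$ is not good, therefore contribute at most $Cnd/m$ in total. Hence $\mathbb E\sum_{\rm chords}w\le Cn\lambda$. Concavity gives
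$$\Phi\le n\ln(1+C\lambda)+m\ln\Big(1+\frac{Cn\lambda}m\Big)\le\min\{CN\lambda,\ N\ln(1+\lambda)+CN\}.\tag{C6}$$

### 4. Lower bound on $\Phi$

Let $\lambda\ge1$. Condition as in Section C.2 and fix a column $o\in W$. Let $t(G)$ be the number of spanning trees of $G$, and put $y_v=\sum_{u:\,uv\in G}w(\theta_u-\theta_v)$. The vector $(\theta_v-\theta_o)_{v\in W\setminus\{o\}}$ has density
$$\frac1{t(G)}\sum_T\prod_{uv\in T}w(\theta_u-\theta_v)\le\frac1{t(G)}\prod_{v\ne o}y_v.$$
The inequality holds because a tree rooted at $o$ is determined by its parent map.

By (C3), each coordinate has variance at most $C\sqrt m$. The differential entropy of the vector is therefore at most $|W|(\frac14\ln m+C)$.

Every forest of $G$ extends to a spanning tree, and there are at least $a(G)$ forests. So (A1) gives $t(G)\ge2^{-|W|}a(G)\ge(d/C)^{|W|}$. Combining these estimates,
$$\sum_{v\ne o}\mathbb E\ln y_v\ge|W|(\ln\lambda-C).$$
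Finally, $y_v\le(1+\sigma_v^2)\deg_F(v)$ and $\sum_{v\in W}\ln\deg_F(v)\le2N$. Averaging with (C1) and (C2) gives $\Phi\ge N\ln\lambda-CN$.

For $\lambda<1$ we use $\Phi\ge0$. Together with (C6) and (3), this proves (4) and (5).

### 5. The threshold

Let $m\to\infty$. If $\lambda\to0$, then (C6) and Theorem 2 give $D^{\rm NML}\le\bar D=o(N)$. If $\lambda$ is unbounded, then (4) excludes $D^{\rm NML}=o(N)$. It remains to treat a subsequence with $\delta\le\lambda\le1/\delta$ for some $\delta>0$.

Here $d<m$, so $\mu\ge2m$. Counting pairs of columns gives $nd^2\ge\mu m(m-1)$, and hence $m=O(n^{2/5})$. By (2), $\Delta\mathrm{COMP}=o(N)$. By (1) and Theorem 2, it suffices to show that $\Phi/N$ is bounded away from zero.

When $W$ is good, each row has at least $3d/4$ columns in $W$. By (C3) and Markov's inequality, with probability at least $1/2$, at least $d/2$ of them have their multipliers in an interval of length $Cm^{1/4}$. The expected number of free rows with this property is thus at least $n/3$. The property depends only on the core and its lengths.

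For such a row, divide the interval into $\lfloor d/4\rfloor$ equal parts, each of length $O(1/\delta)$. At least $d/4$ of its columns share their part with another of its columns. Given the core and its lengths, the row attaches to one of these with probability at least $1/5$.

If the attaching edge also has $|\xi|\le1$, the row has a chord across which $\theta$ differs by $O(1/\delta)$. Its variance $\sigma_v^2$ is then at least a positive constant depending on $\delta$ and $\kappa$. This completes the proof of Theorem 3. ∎

## Appendix D: Patterns of bounded degree

Suppose the sequence is locally tree-like. Distinct chords close distinct cycles, so for fixed $R$ only $o(N)$ chords span a forest distance of at most $R$. The bound (C5) holds for every pattern and gives $\Phi\le o(N)+O(N/\sqrt R)$. Hence $\Phi=o(N)$, and Theorem 2 gives $D^{\rm NML}\le\bar D=o(N)$.

Suppose instead that, along a subsequence, there are at least $\delta N$ cycles of some fixed length. Since degrees are bounded, we can choose a number proportional to $N$ of them whose vertex sets $V_i$ are disjoint and mutually non-adjacent. Put $H_i=H[V_i]$.

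Let $I$ be the set of indices $i$ such that every edge between $V_i$ and its complement points into $V_i$. This set is a function of the margins, since $i\in I$ exactly when $\sum_{v\in V_i}c_v$ equals the number of edges of $H_i$.

Fix $I$ and the margins outside $\bigcup_{i\in I}V_i$. The remaining margins range over $\prod_{i\in I}\mathcal C(H_i)$. The count $\Omega$ factorizes over these blocks and the rest of the pattern. So does the maximum likelihood, since the multipliers on each block can be shifted to $-\infty$ together.

Under either NML distribution, the blocks are therefore conditionally independent and follow the corresponding NML distributions of the graphs $H_i$. The chain rule for relative entropy gives
$$D^{\rm NML}(H)\ge\sum_i\Pr(i\in I)\,D^{\rm NML}(H_i),$$
where the probability refers to uniform margins.

The margins of $H$ are determined by those of $H_i$, those of $H-V_i$, and the directions of the $b_i$ edges between them. Hence
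$$\Pr(i\in I)=\frac{|\mathcal C(H_i)|\,|\mathcal C(H-V_i)|}{|\mathcal C(H)|}\ge2^{-b_i},$$
and the numbers $b_i$ are bounded.

Finally, $D^{\rm NML}(H_i)>0$ because $D$ is not constant on $\mathcal C(H_i)$. It vanishes at acyclic orientations. At an orientation with a directed cycle, $\hat P_c$ gives equal weight to at least two orientations. It is thus not a point mass, and (A4) gives $D(c)>0$.

Only finitely many graphs $H_i$ occur up to isomorphism. So $D^{\rm NML}(H)/N$ is bounded away from zero along the subsequence, which proves Theorem 4. ∎
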